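\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact convergence threshold of Z\lowercase{e}NN\lowercase{s}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Zeta Neural Network (ZeNN) gives its $j$-th neuron the frequency $j$ and the weight $j^{-\alpha}$. Carvalho, Costa, Mour\~ao and Oliveira proved that a random ZeNN whose activation is continuous with growth of order $k$ converges almost surely, uniformly on compact sets, if $\alpha>k+1$. We replace this condition by sharp ones, in every input dimension.
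i) With moments of order $p\in[1,2]$ and a logarithmic modulus of continuity of order $\gamma\geq0$, the centered network converges for $\alpha>k+\max\{1/p,1-\gamma\}$, at an explicit rate. This range is optimal for every $(k,p,\gamma)$, endpoint included.
ii) For a class of activations containing all the usual continuous ones, and any independent neurons with a bounded moment of some positive order, a three-series criterion determines the threshold.
iii) For these activations and the usual initializations the threshold is $\max\{\kappa_\infty+1/p_0,\kappa_2+1/2\}$, where $\kappa_\infty$ and $\kappa_2$ are the uniform and mean square growth exponents of the activation and $p_0$ is the tail index of the output weights.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Zeta Neural Networks (ZeNNs) were proposed by Carvalho, Costa, Mour\~ao and Oliveira \cite{ZeNN} as an alternative to multi-layer perceptrons (MLPs). Their main attraction is that an infinitely wide ZeNN is still a network: it is the sum of a convergent series of neurons, and this sum need not be Gaussian.

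Convergence is obtained by damping the $j$-th neuron by $j^{-\alpha}$. The same factor suppresses the high frequencies that the architecture is meant to represent, so one wants to know how small $\alpha$ can be. This paper answers that question.

\subsection{The asymptotic behavior of ZeNNs}

Let $\sigma:\R\to\R$ be continuous and $\alpha>0$. The ZeNN of width $N$ with input $x\in\R^d$ is
\begin{equation}\label{eq:zenn}
f^N(x)=\sum_{j=1}^N\frac{X_j(x)}{j^\alpha},\qquad X_j(x)=a_j\,\sigma(u_j(x))+c_j,\qquad u_j(x)=j\,w_j\cdot x+b_j .
\end{equation}
Here $\hat\theta_j=(a_j,c_j,w_j,b_j)$ abbreviates the tuple $(W^{(2)}_j,b^{(2)}_j,W^{(1)}_j,b^{(1)}_j)$ of \cite{ZeNN}. Throughout, the random vectors $\hat\theta_1,\hat\theta_2,\dots$ are independent. Unless stated otherwise, they may have different laws and dependent coordinates. The initialization is \emph{standard Gaussian} if all scalar parameters are independent $\mathcal N(0,1)$ variables. We say that the ZeNN \emph{converges} if, almost surely, $f^N$ converges uniformly on every compact set.

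Summation by parts shows that convergence for one exponent, at a point or uniformly on a set, implies the same convergence for all larger exponents. So there is a \emph{threshold}, above which the ZeNN converges and below which it does not. The main theorem of \cite{ZeNN}, Theorem 2.1 there, proves convergence for $\alpha>k+1$ when $d=1$, $|\sigma(u)|\lesssim1+|u|^k$ and the parameters have bounded moments. It leaves two questions open.

\emph{How much does cancellation help?} The exponent $k+1$ comes from absolute convergence. For centered weights with enough moments, a variance computation gives convergence at each fixed input when $\alpha>k+1/2$. This says nothing about all inputs at once, and we shall see that the uniform statement is false for general continuous $\sigma$.

\emph{What is the threshold of a given network?} We shall see that growth does not decide it. With the standard Gaussian initialization, every number in $[1,2]$ is the threshold of some activation of linear growth.

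\subsection{The introduction of tame activations}

Cancellation survives the supremum over inputs under a very weak quantitative form of continuity.

\begin{definition}\label{def:class}
Let $k,\gamma\geq0$ be real numbers. A continuous function $\sigma$ belongs to $\Ac(k,\gamma)$ if there are $A,C\geq0$ such that, for all $R,L\geq1$ and $u,v\in[-R,R]$,
\[
|\sigma(u)|\leq CR^k,\qquad\text{and}\qquad |u-v|\leq R^{-A}e^{-L}\ \Longrightarrow\ |\sigma(u)-\sigma(v)|\leq CR^kL^{-\gamma}.
\]
It is \emph{tame} if there is a $k$ such that $\sigma\in\Ac(k,\gamma)$ for every $\gamma$.
\end{definition}

\begin{remark}
The class $\Ac(k,0)$ consists of all continuous functions with growth of order at most $k$. If such a function also satisfies $|\sigma(u)-\sigma(v)|\leq CR^B|u-v|^\eta$ on $[-R,R]$, for some $B\geq0$ and $\eta>0$, then it lies in every $\Ac(k,\gamma)$: take $A=B/\eta$. Thus sine, tanh, the sigmoid, ReLU and its powers, GELU, SiLU and softplus are tame.
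\end{remark}

\subsection{Contributions}

Section \ref{sec:main} contains four theorems. Theorem \ref{thm:conv} \emph{enlarges the range of convergence} of \cite{ZeNN} and adds a rate. Theorem \ref{thm:sharp} shows that the new range \emph{cannot be enlarged}. Theorem \ref{thm:three} \emph{characterizes the threshold} of an individual network with a tame activation, and Theorem \ref{thm:formula} \emph{computes it} for the usual initializations. For the usual activations, the threshold is also the exact point at which ZeNNs leave the Gaussian trap (Corollary \ref{cor:trap}). Section \ref{sec:examples} gives examples and consequences for deep networks.

\subsection{Related results}

Networks whose neurons carry decaying weights, without the frequency factor, were studied by Sell and Singh \cite{SS} and by Caron et al.\ \cite{Caron}. We know of no earlier sharpening of the convergence theorem of \cite{ZeNN}.

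When $\sigma$ is the sine, \eqref{eq:zenn} is a random trigonometric series, a subject developed by Paley, Zygmund and Salem \cite{Kahane} and by Marcus and Pisier \cite{MP}. Heavy-tailed coefficients were treated by Cuzick and Lai \cite{CL}. The closest results to ours are the following. The estimates of Cohen and Cuny \cite[Corollary 3.3]{CC} give convergence for $\alpha>1/p$ for trigonometric series in several variables, with real frequencies of polynomial size and centered coefficients bounded in $L^p$, $1<p\leq2$. Paccaut and Schneider \cite{PS} obtain $\alpha>1/2$ for centered series of random dilates of a periodic function with $\sum_l|\hat\sigma(l)|\sqrt{\log(|l|+3)}<\infty$. For Lipschitz activations and Gaussian parameters, the sufficiency of $\alpha>3/2$ follows from the contraction principle \cite[Chapter 4]{LT}. We therefore do not claim the values $1/2$ for the sine and $3/2$ for ReLU as new. What is new is the sharp range for general activations, the matching counterexamples, and the determination of the threshold for every tame activation.

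Our tools are classical. The upper bounds use symmetrization and Dudley's chaining \cite{LT}, with the $\ell^1+\ell^2$ splitting of Rademacher sums \cite{MS}. The special role of $\gamma=1/2$ parallels the entropy condition in the central limit theorem of Jain and Marcus \cite{JM}. The counterexamples combine Riesz products, as in Sidon's theorem on lacunary series, with the second moment method.

\section{Main theoretical results: convergence versus divergence}\label{sec:main}

All proofs are deferred to the appendices. We write $\|\cdot\|_K$ for the supremum norm on a compact set $K\subset\R^d$, and $\langle u\rangle=(1+u^2)^{1/2}$. Given $k$, the size of the $j$-th neuron is measured by
\[
\rho_j=1+|w_j|+|b_j|,\qquad H_j=|a_j|\rho_j^k+|c_j| .
\]

\begin{theorem}[ZeNNs converge below $k+1$]\label{thm:conv}
Let $\sigma\in\Ac(k,\gamma)$ and $p\in[1,2]$, and suppose that
\begin{equation}\label{eq:moments}
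\sup_j\E\big[H_j^p+\rho_j^\delta\big]<\infty\quad\text{for some }\delta>0 .
\end{equation}
If
\[
\alpha>\alpha_*:=k+\max\Big\{\frac1p,\ 1-\gamma\Big\},
\]
then $\bar f^N=f^N-\E f^N$ converges almost surely, uniformly on compact sets, to a limit $\bar f^\infty$. For every compact $K$ there is a constant $C$ such that, for $N\geq2$,
\begin{equation}\label{eq:rate}
\E\|\bar f^\infty-\bar f^N\|_K\leq C\,\frac{(\log N)^\lambda}{N^{\alpha-\alpha_*}},\qquad
\lambda=\begin{cases}1-1/p&\text{if }\gamma>1-1/p,\\ 1&\text{if }\gamma=1-1/p,\\ 0&\text{if }\gamma<1-1/p.\end{cases}
\end{equation}
In particular, for $\alpha>\alpha_*$ the ZeNN converges if and only if $\E f^N$ converges uniformly on compact sets.
\end{theorem}

\begin{remark}[Comparison with the original theorem]
The proof in \cite[Appendix A]{ZeNN} uses bounded moments of orders $1$ and $k$, and the independence of $a_j$ from $(w_j,b_j)$. These give \eqref{eq:moments} with $p=1$. For $\alpha>k+1$ the means converge absolutely, so that theorem is the case $p=1$, $\gamma=0$ of Theorem \ref{thm:conv}. If moreover $\E a_j=\E c_j=0$, then $\E f^N=0$. The range is then strictly larger as soon as $p>1$ and $\gamma>0$, and it is $\alpha>k+1/2$ when $p=2$ and $\gamma\geq1/2$.
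\end{remark}

Both terms in $\alpha_*$ are needed. To see this, consider the activations
\begin{equation}\label{eq:rough}
\sigma_{k,0}(u)=\langle u\rangle^k\cos(e^u),\qquad
\sigma_{k,\gamma}(u)=\langle u\rangle^k\sum_{l=0}^\infty2^{-\gamma l}\cos\big(e^{2^l}u\big)\quad(\gamma>0).
\end{equation}
It suffices to give counterexamples for $d=1$, since in higher dimension one can restrict to a coordinate axis.

\begin{theorem}[The range is optimal]\label{thm:sharp}
Let $d=1$ and $k\geq0$.
\begin{enumerate}
\item[(i)] Let $0\leq\gamma<1/2$. Then $\sigma_{k,\gamma}\in\Ac(k,\gamma)$. With this activation and the standard Gaussian initialization, there is almost surely a dense $G_\delta$ set of $x\in[1,2]$ at which $f^N(x)$ diverges for every $\alpha\leq k+1-\gamma$.
\item[(ii)] Let $p\in[1,2]$. There are $\sigma\in\bigcap_\gamma\Ac(k,\gamma)$ and an initialization satisfying \eqref{eq:moments} and $\E f^N=0$ such that, almost surely, $f^N(x)$ diverges for all $x\in[1,2]$ and $\alpha\leq k+1/p$.
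\end{enumerate}
Hence, for every triple $(k,p,\gamma)$, the conclusion of Theorem \ref{thm:conv} can fail at $\alpha=\alpha_*$.
\end{theorem}

\begin{remark}\label{rem:analytic}
The function $\sigma_{k,0}$ is real analytic, so no qualitative smoothness assumption can lower the exponent $k+1$, even with Gaussian weights. For $k+1/2<\alpha\leq k+1$, its ZeNN has summable variances, and so almost surely has a limit at Lebesgue-almost every input. It nevertheless diverges at a generic point of $[1,2]$.
\end{remark}

These two theorems settle the worst case over each class. We now fix the activation and the initialization. Given $K$ and $\alpha$, define the truncated neurons
\[
Y_j=j^{-\alpha}X_j\,\mathbf 1\{\|X_j\|_K\leq j^\alpha\},
\]
and consider the condition
\begin{equation}\label{eq:three}\tag{$\star_\alpha$}
\sum_j\Prob(\|X_j\|_K>j^\alpha)<\infty,\qquad \sum_j\E Y_j(x)\ \text{ and }\ \sum_j\Var Y_j(x)\ \text{ converge uniformly on }K.
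\end{equation}
It involves only the laws of single neurons.

\begin{theorem}[Three series determine the threshold]\label{thm:three}
Let $\sigma$ be tame, let $\sup_j\E|\hat\theta_j|^\delta<\infty$ for some $\delta>0$, and let $K$ be compact.
\begin{enumerate}
\item[(i)] If the ZeNN with exponent $\alpha$ almost surely converges uniformly on $K$, then \eqref{eq:three} holds.
\item[(ii)] If \eqref{eq:three} holds, then the ZeNN with any exponent $\beta>\alpha$ almost surely converges uniformly on $K$.
\end{enumerate}
Thus the threshold for uniform convergence on $K$ is the infimum of the $\alpha>0$ satisfying \eqref{eq:three}.
\end{theorem}

\begin{remark}
Tameness cannot be dropped: the example of Remark \ref{rem:analytic} satisfies \eqref{eq:three} for all $\alpha>k+1/2$.
\end{remark}

To turn the criterion into a formula, put
\[
M_\infty(R)=\max_{|u|\leq R}|\sigma(u)|,\qquad M_2(R)=\Big(\frac1{2R}\int_{-R}^R\sigma(u)^2\,du\Big)^{1/2}.
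\]
Let $\kappa_\infty$ be the infimum of the $k\geq0$ with $M_\infty(R)=O(R^k)$ as $R\to\infty$, and define $\kappa_2$ in the same way from $M_2$. Then $0\leq\kappa_2\leq\kappa_\infty$.

\begin{definition}
An initialization is \emph{regular, with tail index $p_0\in(0,\infty]$}, if the $\hat\theta_j$ are copies of a vector $(a,c,w,b)$ with independent scalar coordinates such that:
\begin{itemize}
\item $a$ and $c$ are symmetric, $\Prob(a\neq0)>0$, and $-\log\Prob(|a|>t)/\log t\to p_0$ as $t\to\infty$;
\item $c$, $w$ and $b$ have finite moments of all orders;
\item each coordinate of $w$ has a density that is bounded, and bounded away from zero near the origin.
\end{itemize}
\end{definition}

Centered Gaussian, truncated Gaussian or uniform weights, with biases of the same kinds or equal to zero, are regular with $p_0=\infty$. Student and non-Gaussian symmetric stable output weights give finite $p_0$.

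\begin{theorem}[The threshold has a closed form]\label{thm:formula}
Let $\sigma\not\equiv0$ be tame, let the initialization be regular with tail index $p_0$, and set
\[
\alpha_c=\max\Big\{\kappa_\infty+\frac1{p_0},\ \kappa_2+\frac12\Big\}.
\]
The ZeNN converges if $\alpha>\alpha_c$. If $\alpha<\alpha_c$, then almost surely it does not converge uniformly on the closed unit ball. The same failure occurs at $\alpha=\kappa_2+1/2$, provided that this number exceeds $\kappa_\infty$ and that either $\kappa_2=0$ or $\limsup_{R\to\infty}R^{-\kappa_2}M_2(R)>0$.
\end{theorem}

The first term in $\alpha_c$ prevents single neurons from being large somewhere. The second prevents many small neurons from adding up. For the usual activations the second term dominates, and it marks the boundary of what \cite{ZeNN} calls the Gaussian trap.

\begin{corollary}[The Gaussian trap ends at the threshold]\label{cor:trap}
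Let $\sigma$ be tame and non-constant, with $C^{-1}R^k\leq M_2(R)\leq M_\infty(R)\leq CR^k$ for some $k\geq0$ and all large $R$. Take the standard Gaussian initialization and $x\neq0$.
\begin{enumerate}
\item[(i)] If $\alpha>k+1/2$, the ZeNN converges, and its limit $f^\infty(x)$ is not Gaussian.
\item[(ii)] If $\alpha\leq k+1/2$, the ZeNN does not converge, and $f^N(x)/\sqrt{\Var f^N(x)}$ tends in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{corollary}

We do not decide the behavior at $\alpha=\alpha_c$ in all cases, nor the threshold of every individual activation that is not tame.

\section{Examples and deep ZeNNs}\label{sec:examples}

\subsection{Shallow networks}

The table gives thresholds for the standard Gaussian initialization. In the column for \cite{ZeNN} we allow $k=0$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Activation & Upper bound in \cite{ZeNN} & Exact threshold\\
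\midrule
bounded and tame, $\sigma\not\equiv0$ (sine, tanh, sigmoid) & $1$ & $1/2$\\
ReLU, GELU, SiLU, softplus & $2$ & $3/2$\\
$\mathrm{ReLU}^m$, $m=1,2,\dots$ & $m+1$ & $m+1/2$\\
$\sigma_{1,\gamma}$, $0\leq\gamma<1/2$ & $2$ & $2-\gamma$\\
$u\exp(-\langle u\rangle^{2s}\sin^2u)$, $0\leq s\leq2$ & $2$ & $\max\{1,(3-s)/2\}$\\
\bottomrule
\end{tabular}
\end{center}

The fourth row follows from Theorems \ref{thm:conv} and \ref{thm:sharp}, and the others from Theorem \ref{thm:formula}. In the first four rows convergence fails at the threshold itself. In the last row $\sigma'$ grows polynomially and $\sigma(\pi l)=\pi l$, so $\sigma$ is tame and $\kappa_\infty=1$. The integral of $\sigma^2$ over $|u-\pi l|\leq\pi/2$ is of order $|l|^{2-s}$, so $\kappa_2=1-s/2$.

The differential equation experiments of \cite{ZeNN} use the sine with $\alpha=0.1$. Under a regular initialization, such networks do not converge as the width grows. This concerns initialization only, and says nothing against the trained networks of finite width.

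\subsection{Deep networks}

For $d>1$, the model \eqref{eq:zenn} is a radZeNN layer of \cite{ZeNN} followed by an affine output, and vector outputs are handled coordinate by coordinate. Locally uniform convergence of continuous maps between Euclidean spaces is preserved by finite sums and compositions. Our sufficient conditions therefore also give convergence of a radZeNN layer followed by finitely many dense layers of fixed width, and of the KAZeNNs of \cite{ZeNN} of any fixed shape, as the widths of their constituent ZeNNs grow.

\begin{thebibliography}{99}

\bibitem{Caron} F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee and H. Yang, \emph{Over-parameterised shallow neural networks with asymmetrical node scaling: global convergence guarantees and feature learning}, arXiv:2302.01002.

\bibitem{ZeNN} L. Carvalho, J. L. Costa, J. Mour\~ao and G. Oliveira, \emph{A ZeNN architecture to avoid the Gaussian trap}, arXiv:2505.20553.

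\bibitem{CC} G. Cohen and C. Cuny, \emph{On random almost periodic trigonometric polynomials and applications to ergodic theory}, Ann. Probab. 34 (2006), 39--79.

\bibitem{CL} J. Cuzick and T. L. Lai, \emph{On random Fourier series}, Trans. Amer. Math. Soc. 261 (1980), 53--80.

\bibitem{JM} N. C. Jain and M. B. Marcus, \emph{Central limit theorems for $C(S)$-valued random variables}, J. Funct. Anal. 19 (1975), 216--231.

\bibitem{Kahane} J.-P. Kahane, \emph{Some Random Series of Functions}, 2nd ed., Cambridge University Press, 1985.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{MP} M. B. Marcus and G. Pisier, \emph{Random Fourier Series with Applications to Harmonic Analysis}, Princeton University Press, 1981.

\bibitem{MS} S. J. Montgomery-Smith, \emph{The distribution of Rademacher sums}, Proc. Amer. Math. Soc. 109 (1990), 517--522.

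\bibitem{PS} F. Paccaut and D. Schneider, \emph{Random series of functions and applications}, arXiv:math/0602207.

\bibitem{SS} T. Sell and S. S. Singh, \emph{Trace-class Gaussian priors for Bayesian learning of neural networks with MCMC}, arXiv:2012.10943.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:conv}}

In all appendices $J_n=\{n+1,\dots,2n\}$, and $(\varepsilon_j)$ are independent uniform signs, independent of everything else. The positive constants $C$ and $c_0$ may change from line to line. They never depend on $j$, $n$, $N$, $x$ or the sample point.

\subsection{Three lemmas}

\begin{lemma}\label{lem:neuron}
Let $\sigma\in\Ac(k,\gamma)$ and $K\subset\{|x|\leq r\}$, with $r\geq1$. Then $\|X_j\|_K\leq Cj^kH_j$. For $j\in J_n$ put $R_j=2nr\rho_j$. For all $L\geq1$ and $x,y\in K$,
\[
|x-y|\leq R_j^{-A-1}e^{-L}\ \Longrightarrow\ |X_j(x)-X_j(y)|\leq Cn^kH_jL^{-\gamma}.
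\]
\end{lemma}

\begin{proof}
On $K$ we have $|u_j|\leq jr\rho_j$. For $j\in J_n$ this is at most $R_j$, and $|u_j(x)-u_j(y)|\leq R_j|x-y|$. Now apply Definition \ref{def:class}.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $Z_j$ be independent integrable random elements of $C(K)$, and let $\mathcal E_n=\E\|\sum_{j\in J_n}\varepsilon_jZ_j\|_K$. Then
\[
\E\sup_{N'>N}\Big\|\sum_{j=N+1}^{N'}(Z_j-\E Z_j)\Big\|_K\leq4\sum_{i\geq0}\mathcal E_{2^iN}.
\]
If the right side tends to zero, then $\sum_j(Z_j-\E Z_j)$ converges in $C(K)$ almost surely.
\end{lemma}

\begin{proof}
Symmetrization, followed by L\'evy's maximal inequality for symmetric summands \cite[Chapters 2 and 6]{LT}, gives
\[
\E\max_{N'\in J_n}\Big\|\sum_{j=n+1}^{N'}(Z_j-\E Z_j)\Big\|_K\leq2\,\E\max_{N'\in J_n}\Big\|\sum_{j=n+1}^{N'}\varepsilon_jZ_j\Big\|_K\leq4\mathcal E_n .
\]
Sum this over $n=2^iN$. For the last claim, the diameter of the set of partial sums of index at least $N$ decreases with $N$ and tends to zero in mean. It therefore tends to zero almost surely.
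\end{proof}

\begin{lemma}\label{lem:signs}
Let $p\in[1,2]$, and let $T\subset\R^n$ be a finite set with $|t_j|\leq z_j$ for all $t\in T$ and all $j$. With $|z|_p$ the $\ell^p$ norm of $z$,
\[
\E\max_{t\in T}\Big|\sum_j\varepsilon_jt_j\Big|\leq3\,|z|_p\big(\log(2|T|)\big)^{1-1/p}.
\]
\end{lemma}

\begin{proof}
Assume $z\neq0$, and put $L=\log(2|T|)$ and $\tau=|z|_pL^{-1/p}$. The indices with $z_j>\tau$ contribute at most $\tau^{1-p}|z|_p^p=|z|_pL^{1-1/p}$. Over the other indices, $\sum z_j^2\leq\tau^{2-p}|z|_p^p$. By the sub-Gaussian maximal inequality, they contribute at most $(2L\tau^{2-p}|z|_p^p)^{1/2}=\sqrt2\,|z|_pL^{1-1/p}$.
\end{proof}

\subsection{The chaining argument}

We may take $K=\{|x|\leq r\}$ with $r$ a positive integer. We apply Lemma \ref{lem:blocks} to $Z_j=j^{-\alpha}X_j$, which is integrable by Lemma \ref{lem:neuron}. Both the convergence and \eqref{eq:rate} will follow once we prove
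\begin{equation}\label{eq:blockbound}
\mathcal E_n\leq Cn^{\alpha_*-\alpha}(\log n)^\lambda\qquad(n\geq2).
\end{equation}

Condition on the parameters. Put $q=1-1/p$, $H=(H_j)_{j\in J_n}$ and $\Lambda=\log\max_{j\in J_n}R_j\geq1$, and define $m$ by $2^m\leq n<2^{m+1}$. For $0\leq i\leq m$ choose a net $T_i\subset K$ of mesh $\exp(-(A+1)\Lambda-2^i)$. By comparing volumes, we can arrange that
\[
\log(2|T_i|)\leq C(\Lambda+2^i).
\]
Fix nearest point maps $\pi_i:K\to T_i$. For $x\in K$ let $x_m=\pi_m(x)$ and $x_{i-1}=\pi_{i-1}(x_i)$. Then
\[
X_j(x)=X_j(x_0)+\sum_{i=1}^m\big(X_j(x_i)-X_j(x_{i-1})\big)+\big(X_j(x)-X_j(x_m)\big).
\]
By Lemma \ref{lem:neuron}, the first term is at most $Cn^kH_j$ in absolute value, the $i$-th increment is at most $Cn^kH_j2^{-i\gamma}$, and the last term is at most $Cn^{k-\gamma}H_j$. The first term is determined by $x_0\in T_0$, and the $i$-th increment by $x_i\in T_i$. We apply Lemma \ref{lem:signs} to these and the triangle inequality to the last term:
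\[
\E_\varepsilon\Big\|\sum_{j\in J_n}\varepsilon_jZ_j\Big\|_K\leq Cn^{k-\alpha}\Big(|H|_p\sum_{i=0}^m2^{-i\gamma}(\Lambda^q+2^{iq})+n^{-\gamma}|H|_1\Big).
\]

We now average over the parameters. By \eqref{eq:moments}, $\E|H|_p^p\leq Cn$ and $\E|H|_1\leq Cn$. Jensen's inequality gives $\E\Lambda\leq\delta^{-1}\log\sum_{j\in J_n}\E R_j^\delta\leq C\log n$. H\"older's inequality then gives
\[
\E\big[|H|_p\Lambda^q\big]\leq(\E|H|_p^p)^{1/p}(\E\Lambda)^q\leq Cn^{1/p}(\log n)^q .
\]
Therefore
\[
\mathcal E_n\leq Cn^{k-\alpha}\Big(n^{1/p}(\log n)^q\sum_{i=0}^m2^{-i\gamma}+n^{1/p}\sum_{i=0}^m2^{i(q-\gamma)}+n^{1-\gamma}\Big).
\]
If $\gamma>q$, both sums are bounded and the bracket is $O(n^{1/p}(\log n)^q)$. If $\gamma=q$, it is $O(n^{1/p}\log n)$, since the first sum is bounded unless $\gamma=q=0$. If $\gamma<q$, then $1/p<1-\gamma$ and the bracket is $O(n^{1-\gamma})$. This proves \eqref{eq:blockbound}. \qed

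\section{Proof of Theorem \ref{thm:sharp}}

\subsection{Oscillating activations}

Clearly $\sigma_{k,0}\in\Ac(k,0)$. For $\gamma>0$, write $\sigma_{k,\gamma}(u)=\langle u\rangle^kg(u)$, where $g$ is the bounded continuous cosine series in \eqref{eq:rough}. Let $|u-v|\leq e^{-L}$. The terms with $2^l\leq L/2$ contribute at most $Ce^{-L/2}$ to $|g(u)-g(v)|$, and the others at most $CL^{-\gamma}$. The derivative of $\langle u\rangle^k$ is at most $k\langle u\rangle^k$ in absolute value. Hence $\sigma_{k,\gamma}\in\Ac(k,\gamma)$, with $A=0$.

Write $\sigma=\sigma_{k,\gamma}$. By summation by parts, it is enough to prove divergence for $\alpha=k+1-\gamma$. Let $n=2^m$ be large, and put
\[
S_n=f^{2n}-f^n,\qquad
h_n(u)=\begin{cases}\cos(e^u)\,\mathbf 1_{[n,2n]}(u)&\text{if }\gamma=0,\\ \cos(e^nu)&\text{if }\gamma>0.\end{cases}
\]
We use $h_n$ to tilt the law of the parameters so that $S_n(x)$ becomes large, and then show that the tilts, averaged over $x$, have bounded second moment. Below, $j\in J_n$ and $x,y\in[1,2]$. The variable $u_j(x)$ is a centered Gaussian with variance in $[n^2,17n^2]$. Let $\phi$ be its density.

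\emph{Step 1: $h_n$ correlates with $\sigma$.} We claim that
\begin{equation}\label{eq:corr}
\E\big[(\sigma h_n)(u_j(x))\big]\geq c_0n^{k-\gamma}.
\end{equation}
For $\gamma=0$ this holds because $\phi\geq c_0/n$ on $[n,2n]$ and $\int_n^{2n}\cos^2(e^u)\,du=n/2+O(e^{-n})$.

For $\gamma>0$, the function $\psi(u)=\langle u\rangle^k\phi(u)$ satisfies $\int\psi\geq c_0n^k$ and $\int|\psi'|\leq Cn^k$. The product $gh_n$ is the constant $n^{-\gamma}/2$ plus a cosine series. The coefficients of that series have sum at most $C$. Its frequencies are $e^{2^l}+e^n$ and, for $l\neq m$, $|e^{2^l}-e^n|$, and all of them are at least $e^n/2$. Integrating each term by parts gives $\int\psi gh_n\geq c_0n^{k-\gamma}-Cn^ke^{-n}$, which proves \eqref{eq:corr}.

\emph{Step 2: different inputs decorrelate.} In both cases $h_n$ has a primitive bounded by $2e^{-n}$. For $\gamma=0$, substitute $v=e^u$ and use the second mean value theorem. Integration by parts then gives $|\E h_n(U)|\leq2e^{-n}/s$ for every Gaussian $U$ with standard deviation $s>0$. Given $u_j(x)$, the variable $u_j(y)$ is Gaussian with variance
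\[
\frac{j^2(x-y)^2}{1+j^2x^2}\geq\frac{(x-y)^2}5 .
\]
Since $|h_n|\leq1$, we obtain
\begin{equation}\label{eq:decorr}
\big|\E[h_n(u_j(x))h_n(u_j(y))]\big|\leq\min\Big\{1,\frac{5e^{-n}}{|x-y|}\Big\}.
\end{equation}

\emph{Step 3: the change of measure.} Consider the Riesz product
\[
D_x=\prod_{j\in J_n}\big(1+\sgn(a_j)\,h_n(u_j(x))\big).
\]
Its factors are independent, take values in $[0,2]$ and have mean one. So $\mathbb Q_x=D_x\Prob$ is a probability measure under which the neurons are still independent. Since $\E|a_j|=\sqrt{2/\pi}$, \eqref{eq:corr} gives
\[
\E_{\mathbb Q_x}S_n(x)=\sqrt{2/\pi}\sum_{j\in J_n}j^{-\alpha}\,\E\big[(\sigma h_n)(u_j(x))\big]\geq2\mu,
\]
where $\mu>0$ depends only on $k$ and $\gamma$. Moreover,
\[
\Var_{\mathbb Q_x}S_n(x)\leq2\sum_{j\in J_n}j^{-2\alpha}\,\E X_j(x)^2\leq Cn^{1+2k-2\alpha}=Cn^{2\gamma-1}\to0 .
\]
By Chebyshev's inequality, $\mathbb Q_x(S_n(x)>\mu)\geq1/2$ for all large $n$, uniformly in $x$.

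\emph{Step 4: the second moment.} We have $\E[D_xD_y]=\prod_{j\in J_n}\big(1+\E[h_n(u_j(x))h_n(u_j(y))]\big)$. By \eqref{eq:decorr}, this is always at most $2^n$. It is at most $\exp(5n(2/e)^n)\leq2$ when $|x-y|\geq2^{-n}$ and $n$ is large. So, for a closed interval $I\subset[1,2]$ of length $|I|>0$, the average $D_I=|I|^{-1}\int_ID_x\,dx$ satisfies $\E D_I^2\leq2+2/|I|$. Let $F_{n,I}=\{\max_IS_n>\mu\}$. Step 3 and the Cauchy--Schwarz inequality give
\[
\frac12\leq\frac1{|I|}\int_I\mathbb Q_x(S_n(x)>\mu)\,dx\leq\E[D_I\mathbf 1_{F_{n,I}}]\leq\big((2+2/|I|)\,\Prob(F_{n,I})\big)^{1/2}.
\]

\emph{Step 5: conclusion.} For fixed $I$, the events $F_{2^m,I}$ are independent, and their probabilities are bounded below for large $m$. By the second Borel--Cantelli lemma, almost surely infinitely many of them occur, for every $I$ with rational endpoints. For each $m_0$, the relatively open set $\bigcup_{m\geq m_0}\{x\in[1,2]:S_{2^m}(x)>\mu\}$ is then dense. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. At each of its points $f^N(x)$ is not a Cauchy sequence. This proves (i).

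\subsection{Rare large weights}

For (ii), take $\sigma(u)=\langle u\rangle^k(2+\sin u)$, $w_j=1$ and $b_j=c_j=0$. Let $a_j$ take each of the values $\pm j^{1/p}$ with probability $1/(2j)$, and vanish otherwise. Then $\E f^N=0$ and $\E|a_j|^p=1$, so \eqref{eq:moments} holds. Almost surely $a_j\neq0$ for infinitely many $j$. For these $j$ and all $x\in[1,2]$, we have $j^{-\alpha}|X_j(x)|\geq j^{k+1/p-\alpha}\geq1$.

Finally, if $1-\gamma>1/p$, then $\gamma<1/2$ and (i) gives divergence at $\alpha_*$. Otherwise (ii) does. \qed

\section{Proof of Theorem \ref{thm:three}}

\subsection{Necessity}

Uniform convergence forces $j^{-\alpha}\|X_j\|_K\to0$ almost surely. By independence and the second Borel--Cantelli lemma, the first series in \eqref{eq:three} converges. Also $Y_j=j^{-\alpha}X_j$ for all large $j$, so $\sum Y_j$ converges in $C(K)$ almost surely.

We use a theorem of Hoffmann-J{\o}rgensen \cite[Theorem 6.11]{LT}: an almost surely convergent series of independent elements $Y_j$ of a separable Banach space, with $\E\sup_j\|Y_j\|^2<\infty$, converges in $L^2$. Here $\|Y_j\|_K\leq1$, so it applies. For $N<N'$,
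\[
\sup_{x\in K}\bigg[\Big(\sum_{j=N}^{N'}\E Y_j(x)\Big)^2+\sum_{j=N}^{N'}\Var Y_j(x)\bigg]\leq\E\Big\|\sum_{j=N}^{N'}Y_j\Big\|_K^2 .
\]
The right side tends to zero as $N,N'\to\infty$, so the other two series converge uniformly.

\subsection{Sufficiency}

Write $\beta=\alpha+2\tau$. By the first series, almost surely $j^{-\beta}X_j=j^{-2\tau}Y_j$ for all large $j$. By the second series and summation by parts, $\sum j^{-2\tau}\E Y_j$ converges uniformly. It remains to treat $Z_j=j^{-2\tau}(Y_j-\E Y_j)$. By Lemma \ref{lem:blocks}, it is enough to show that $\mathcal E_n\leq Cn^{-\tau}$ for large $n$.

Let $k$ be as in the definition of tameness, and fix $\gamma$ with $\tau\gamma\geq1+k+(k+1)/\delta$. For $j\in J_n$ put
\[
\Delta_j=\sup\big\{|Y_j(x)-Y_j(y)|:x,y\in K,\ |x-y|\leq e^{-2n^\tau}\big\}\leq2 .
\]
The event $|\hat\theta_j|\leq n^{1/\delta}$ fails with probability at most $C/n$. On this event $H_j\leq Cn^{(k+1)/\delta}$ and $R_j\leq Cn^{1+1/\delta}$, so that $R_j^{A+1}\leq e^{n^\tau}$ for large $n$. Lemma \ref{lem:neuron} with $L=n^\tau$ then gives $\Delta_j\leq Cn^{k+(k+1)/\delta-\tau\gamma}\leq C/n$. Altogether, $\E\Delta_j\leq C/n$.

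Choose a net $T\subset K$ of mesh $e^{-2n^\tau}$ with $\log(2|T|)\leq Cn^\tau$. By the third series, $V=\sup_{x\in K}\sum_j\Var Y_j(x)$ is finite. For $j\in J_n$, the variables $\xi_j(x)=\frac12n^{2\tau}\varepsilon_jZ_j(x)$ are independent, centered and bounded by $1$, and their variances add up to at most $V$. Since $e^z\leq1+z+z^2$ on $[-1,1]$, we have $\E\exp(\pm\sum_j\xi_j(x))\leq e^V$. Jensen's inequality gives
\[
\E\max_{x\in T}\Big|\sum_{j\in J_n}\xi_j(x)\Big|\leq\log(2|T|)+V .
\]
Moving from a point of $K$ to the nearest point of $T$ changes $Z_j$ by at most $n^{-2\tau}(\Delta_j+\E\Delta_j)$. Hence
\[
\mathcal E_n\leq2n^{-2\tau}\Big(\log(2|T|)+V+\sum_{j\in J_n}\E\Delta_j\Big)\leq Cn^{-\tau},
\]
as required. \qed

\section{Proofs of Theorem \ref{thm:formula} and Corollary \ref{cor:trap}}

A regular initialization has $\E|a|^p<\infty$ for $0<p<p_0$, so Theorem \ref{thm:three} applies. The symmetry $(a,c)\mapsto(-a,-c)$ shows that $\E Y_j=0$. Only the first and third series need attention.

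\subsection{Convergence above the threshold}

By Theorem \ref{thm:three}, it suffices to verify \eqref{eq:three} for every $\alpha>\alpha_c$ on every ball $K=\{|x|\leq r\}$, $r\geq1$. Choose $k>\kappa_\infty$ and $0<p<p_0$ with $\alpha>k+1/p$. Then $\sigma\in\Ac(k,0)$ and $\E H_1^p<\infty$, so Lemma \ref{lem:neuron} gives
\[
\sum_jj^{-\alpha p}\,\E\|X_j\|_K^p\leq C\sum_jj^{-(\alpha-k)p}<\infty .
\]
By Markov's inequality, the first series converges. If $p\leq2$, the third converges uniformly as well, because $\|Y_j\|_K^2\leq\|Y_j\|_K^p$.

Suppose that $p>2$. Then $\E a^2<\infty$, and
\[
\Var Y_j(x)\leq Cj^{-2\alpha}\big(1+\E\sigma(u_j(x))^2\big).
\]
Put $t=j|x|\leq rj$. If $t\leq1$, then $|u_j(x)|\leq\rho_j$ and $\E\sigma(u_j(x))^2\leq C$. If $t>1$, then $|u_j(x)|\leq t\rho_j$. Some coordinate of $jx$ has absolute value at least $t/\sqrt d$, so $u_j(x)$ has a density bounded by $C/t$. For any $\tau>0$, it follows that
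\begin{align*}
\E\sigma(u_j(x))^2&\leq\frac Ct\int_{|u|\leq tj^\tau}\sigma(u)^2\,du+Ct^{2k}\,\E\big[\rho_j^{2k}\mathbf 1\{\rho_j>j^\tau\}\big]\\
&\leq Cj^\tau M_2(tj^\tau)^2+C\ \leq\ Cj^{\tau+2(1+\tau)(\kappa_2+\tau)} .
\end{align*}
The second inequality uses that $\rho_j$ has moments of all orders. Since $2\alpha-2\kappa_2>1$, a small enough $\tau$ makes $\sum_j\sup_K\Var Y_j$ finite.

\subsection{Divergence below the threshold}

Let $K=\{te_1:|t|\leq1\}$, where $e_1$ is the first basis vector, and write $w_j^1=w_j\cdot e_1$. Suppose that $f^N$ converges uniformly on $K$ with positive probability. By Kolmogorov's zero--one law it does so almost surely, and so \eqref{eq:three} holds.

Choose $\eta\in(0,1]$ such that the density of $w_j^1$ is at least $\eta$ on $[-\eta,\eta]$. Choose $B\geq1$ such that $\Prob(0<|a|\leq B)$, $\Prob(|b|\leq B)$, $\Prob(|c|\leq B)$ and $M_2(B)$ are positive. Put
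\[
G_j=\{|w_j^1|\leq\eta,\ |b_j|\leq B,\ |c_j|\leq B\}.
\]

\emph{The first series forces $\alpha\geq\kappa_\infty+1/p_0$.} Let $n\geq4B/\eta$ and $j\in J_n$. The event $G_j\cap\{|w_j^1|\geq\eta/2\}$ is independent of $a_j$ and has a fixed positive probability. On it, $u_j(K)\supset[-\eta n/4,\eta n/4]$, and so $\|X_j\|_K\geq|a_j|M_\infty(\eta n/4)-B$. The sum of the first series over $J_n$ tends to zero. Hence
\begin{equation}\label{eq:first}
n\,\Prob(|a|>t_n)\to0,\qquad\text{where }t_n=\frac{(2n)^\alpha+B}{M_\infty(\eta n/4)} .
\end{equation}
Assume that $\alpha<\kappa_\infty+1/p_0$. Pick $s$ with $\alpha-\kappa_\infty<s<1/p_0$, taking $s>0$ if $p_0$ is finite. Since $M_\infty$ is non-decreasing and eventually positive, $\limsup_n\log M_\infty(\eta n/4)/\log n=\kappa_\infty$. So $t_n\leq n^s$ for infinitely many $n$. However, $n\,\Prob(|a|>n^s)\to\infty$. Indeed, this quantity is $n^{1-sp_0+o(1)}$ if $p_0$ is finite, while $s<0$ if $p_0=\infty$. This contradicts \eqref{eq:first}.

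\emph{The third series forces $\alpha\geq\kappa_2+1/2$.} Suppose first that $\alpha>\kappa_\infty$. For large $j$, the truncation is inactive on $G_j'=G_j\cap\{|a_j|\leq B\}$, because there $\|X_j\|_K\leq BM_\infty(j+B)+B\leq j^\alpha$.

Let $B\leq R\leq\eta n/2$ and $x=\frac{2R}{\eta n}e_1\in K$. For $j\in J_n$, the number $t=j|x|$ lies in $[2R/\eta,4R/\eta]$. For each fixed $|b|\leq B$, the interval $[b-t\eta,b+t\eta]$ contains $[-R,R]$. Therefore
\[
\E\big[\sigma(tw_j^1+b)^2\,\mathbf 1\{|w_j^1|\leq\eta\}\big]\geq\frac\eta t\int_{-R}^R\sigma(u)^2\,du\geq\frac{\eta^2}2M_2(R)^2 .
\]
The cross term in $\E[X_j(x)^2\mathbf 1_{G_j'}]$ vanishes by the symmetry of $a_j$. So, for large $n$ and with $c_0$ independent of $R$,
\[
\Var Y_j(x)\geq j^{-2\alpha}\,\E\big[X_j(x)^2\mathbf 1_{G_j'}\big]\geq c_0n^{-2\alpha}M_2(R)^2 .
\]
We sum over $J_n$ and use the uniform convergence of the third series to get
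\[
n^{1-2\alpha}\sup_{B\leq R\leq\eta n/2}M_2(R)^2\to0 .
\]
Taking first $R=B$, and then $n=\lceil2R/\eta\rceil$ with $R\to\infty$, we find
\begin{equation}\label{eq:third}
\alpha>\tfrac12\qquad\text{and}\qquad M_2(R)=o(R^{\alpha-1/2}).
\end{equation}
This gives $\alpha\geq\kappa_2+1/2$. It also excludes $\alpha=\kappa_2+1/2$ in the cases listed in the theorem.

In general, the first series has shown that $\alpha\geq\kappa_\infty$. The ZeNN converges uniformly on $K$ for every exponent $\beta>\alpha$, and \eqref{eq:third} applies to each such $\beta$. Letting $\beta\downarrow\alpha$ gives $\alpha\geq\kappa_2+1/2$. \qed

\subsection{Proof of Corollary \ref{cor:trap}}

Here $\kappa_2=\kappa_\infty=k$ and $p_0=\infty$. By Theorem \ref{thm:formula}, including its endpoint statement, the ZeNN converges exactly when $\alpha>k+1/2$.

For (i), write $f^\infty(x)$ as the sum of $X_1(x)$ and an independent remainder. Cram\'er's decomposition theorem says that independent summands of a Gaussian variable are Gaussian. So it suffices to show that $X_1(x)$ is not Gaussian. Its fourth cumulant is $3\Var\big(\sigma(u_1(x))^2\big)$. This is positive, because $u_1(x)$ has full support and $\sigma^2$ is continuous and non-constant.

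For (ii), the density of $u_j(x)$ is at least a constant multiple of $1/j$ on $[-j,j]$. Hence $\E X_j(x)^2=1+\E\sigma(u_j(x))^2\asymp j^{2k}$ and $\E X_j(x)^4=O(j^{4k})$, with implied constants depending on $x$. Put $v_j=j^{2(k-\alpha)}$. Since $2(k-\alpha)\geq-1$,
\[
\frac{\sum_{j\leq N}j^{-4\alpha}\,\E X_j(x)^4}{(\Var f^N(x))^2}\lesssim\frac{\sum_{j\leq N}v_j^2}{\big(\sum_{j\leq N}v_j\big)^2}\leq\frac{\max_{j\leq N}v_j}{\sum_{j\leq N}v_j}\to0 .
\]
Lyapunov's central limit theorem completes the proof. \qed

\end{document}
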